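# A Short Proof of the Regret Bound for Doubly Robust Learning of Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaguchi (2024) learns a dynamic treatment regime by backward induction on cross-fitted doubly robust scores. The main theorem there bounds the regret at the rate $n^{-\min\{1/2,\tau/2\}}$, where $n^{-\tau}$ is the rate for products of nuisance mean-squared errors. We give a short proof, based on the fact that sums, products and conditional expectations preserve the order of a Rademacher complexity. We obtain the stated bound, with smaller propagation factors, whenever $\tau<1$ or the Q-function estimates have root-mean-squared error $O_p(1/\sqrt{\log n})$. In the remaining case we show by example that the original statement is false. There we prove a sharp replacement, larger by a factor of at most $\sqrt{\log n}$.

## 1 Introduction

In medicine, schooling and job training, a person is often treated several times, and each decision can use what has been observed so far. A rule for making these decisions is called a dynamic treatment regime (DTR). Sakaguchi (2024) learns a DTR from observational data, starting at the last stage. Each step maximizes an augmented inverse probability weighting (AIPW) estimate of the policy value, with Q-functions obtained by fitted Q-evaluation (FQE). Theorem 4.3 of that paper bounds the resulting welfare regret.

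The original proof passes through oracle scores and hybrid scores. It splits their difference into five kinds of remainder for each pair of stages and each treatment path. This paper works with the estimated score itself, in three steps:

1. A one-step recursion bounds the regret by the uniform errors of the value estimates.
2. One identity bounds the bias of the score.
3. Closure rules for Rademacher complexity, applied to the recursions defining the value function and the score, bound the sampling error.

The third step also settles a point that the original proof leaves open. Later policies are learned from the whole sample, so a Q-function fitted to them is not independent of the held-out fold. We use the fact that FQE sees a policy only through its actions on the training sample. Hence only polynomially many fits are possible.

This dependence costs $\delta_n\sqrt{\log n/n}$, where $\delta_n$ is the root-mean-squared error of the Q-functions. The original bound absorbs the cost unless $\tau\ge1$ and $\delta_n\sqrt{\log n}$ is unbounded. We do not recover the original statement in that case, and Proposition 4.2 shows that no proof can.

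### Related Literature

The closest work is Sakaguchi (2024), to which the estimator, the assumptions and the target bound are due. We know of no other proof of that bound. That paper builds on the single-stage results of Athey and Wager (2021) and Zhou, Athey and Wager (2023), and on the inverse-weighting method of Sakaguchi (2021). Nie, Brunskill and Wager (2021) and Kallus and Zhou (2021) study sequential problems whose special structure avoids policy-dependent nuisance functions.

Our ingredients are familiar. The regret recursion is a performance-difference argument in the manner of Kakade and Langford (2002) and Bagnell et al. (2003). Krishnamurthy, Li and Sekhari (2025) study such error amplification under realizability. The recursive score appears in Jiang and Li (2016), and the product form of its bias is known (e.g., Kallus and Uehara, 2020). Conditioning on the training folds follows Chernozhukov et al. (2018).

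Closure rules for function classes are classical (van der Vaart and Wellner, 1996, Section 2.10; Bartlett and Mendelson, 2002). Nolan and Pollard (1987) use one for conditional expectations. The link between Hamming entropy and Vapnik–Chervonenkis (VC) dimension is also classical; see Athey and Wager (2021, Section 2.2). Our contributions are the way these tools are combined, the counting of FQE fits, and the counterexample.

### Structure of the Paper

Sections 2 and 3 describe the problem and the estimator. Section 4 states the results, Section 5 compares them with the existing analysis, and Section 6 closes. Appendix A contains the entire proof of the regret bound. Appendix B gives the counterexample, which that proof does not use. Assumptions carry the same numbers as in Sakaguchi (2024).

## 2 Setup

### 2.1 Treatments and Outcomes

Fix a horizon $T$. At stage $t$ we observe a state $S_t$, then a treatment $A_t$ in a finite set $\mathcal A_t$, and then an outcome $Y_t$. Write $\underline a_t=(a_1,\dots,a_t)$, and let $H_t=(\underline A_{t-1},\underline S_t)$ be the history. Observed and potential variables are linked by $S_t=S_t(\underline A_{t-1})$ and $Y_t=Y_t(\underline A_t)$. The data are $n$ independent copies of $Z=(\underline S_T,\underline A_T,\underline Y_T)$ from a fixed distribution. The propensity score is $e_t(h,a)=\mathbb P(A_t=a\mid H_t=h)$.

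**Assumption 2.1 (Sequential Ignorability).** For every $t$ and $\underline a_T$, the treatment $A_t$ is conditionally independent, given $H_t$, of $\big((Y_s(\underline a_s))_{s\ge t},(S_s(\underline a_{s-1}))_{s>t}\big)$.

**Assumption 2.2 (Bounded Outcomes).** All potential outcomes lie in $[-M/2,M/2]$.

### 2.2 Policies and Regret

Let $\Pi_t$ be a fixed class of maps from stage-$t$ histories to $\mathcal A_t$. A DTR is an element $\pi$ of $\Pi=\Pi_1\times\dots\times\Pi_T$. A subscript $s{:}t$ selects stages $s$ through $t$. The welfare $W(\pi)$ is the expected total outcome when all treatments follow $\pi$. The regret is $R(\pi)=\sup_{\pi'\in\Pi}W(\pi')-W(\pi)$.

**Assumption 2.3 (Overlap).** There are constants $\eta_t\in(0,1)$ with $e_t(h,\pi_t(h))\ge\eta_t$ for all $t$, all $h$ and all $\pi_t\in\Pi_t$.

We put $\eta_{s:t}=\prod_{\ell=s}^t\eta_\ell$, with empty products equal to one. Conditional expectations are computed from fixed regular conditional distributions. As usual, suprema are taken to be measurable.

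## 3 Learning the DTR

### 3.1 Value Functions and Correct Specification

Starting from $v_{T+1}^\pi=0$, define
$$
Q_t^\pi(h,a)=\mathbb E[Y_t+v_{t+1}^\pi\mid H_t=h,A_t=a],\qquad
v_t^\pi=Q_t^\pi(H_t,\pi_t(H_t)),\qquad V_t(\pi)=\mathbb E[v_t^\pi].
$$
The function $Q_t^\pi$ is bounded by $TM/2$ and depends only on $\pi_{(t+1):T}$. The weight $\lambda_t^\pi=\mathbf 1\{A_t=\pi_t(H_t)\}/e_t(H_t,A_t)$ satisfies
$$
0\le\lambda_t^\pi\le1/\eta_t,\qquad \mathbb E[\lambda_t^\pi\mid H_t]=1,\qquad
v_t^\pi=\mathbb E[\lambda_t^\pi(Y_t+v_{t+1}^\pi)\mid H_t]. \tag{1}
$$

**Assumption 3.1 (Correct Specification).** Some $\pi_{2:T}^*\in\Pi_{2:T}$ satisfies $v_t^{\pi^*}\ge\sup_{\pi_t\in\Pi_t}Q_t^{\pi^*}(H_t,\pi_t(H_t))$ almost surely for each $t\ge2$.

### 3.2 Backward Induction with Cross-Fitting

Split the sample evenly into a fixed number $K\ge2$ of folds. The *training sample* of a fold consists of the observations outside it. We suppress the fold index, and we condition on the split and on any random seeds.

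On the training sample, estimate $e_t$ by $\hat e_t$. FQE starts from $\hat v_{T+1}^\pi=0$. For $t=T,\dots,1$, it regresses the pseudo-outcome $Y_t+\hat v_{t+1}^\pi$ on $(H_t,A_t)$ in the training sample, by any method. Call the fit $\widehat Q_t^\pi$, and set $\hat v_t^\pi=\widehat Q_t^\pi(H_t,\pi_t(H_t))$.

Let $\hat\lambda_t^\pi$ be $\lambda_t^\pi$ with $\hat e_t$ in place of $e_t$. The AIPW score is
$$
\widehat\Gamma_t^\pi=\hat v_t^\pi+\hat\lambda_t^\pi\big(Y_t+\widehat\Gamma_{t+1}^\pi-\hat v_t^\pi\big),\qquad\widehat\Gamma_{T+1}^\pi=0. \tag{2}
$$
Let $\widehat V_t(\pi)$ be its average over all $n$ observations, each scored with the estimates trained outside its own fold. This average depends only on $\pi_{t:T}$. The learned DTR is given by
$$
\hat\pi_t\in\operatorname*{arg\,max}_{\pi_t\in\Pi_t}\widehat V_t(\pi_t,\hat\pi_{(t+1):T}),\qquad t=T,\dots,1.
$$

## 4 Statistical Properties

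Let $\|\cdot\|$ be the $L_2$ norm over a new observation, with the training sample held fixed.

**Assumption 4.1 (Nuisance Estimates).** The following hold for each fold.

(i) There is $\tau>0$ such that, for all $t\le s$, $u\in\{s-1,s\}$ and $a_t,\dots,a_s$,
$$
\sup_{\pi\in\Pi}\big\|(\widehat Q_s^\pi-Q_s^\pi)(H_s,a_s)\big\|\cdot
\Big\|\prod_{\ell=t}^u\frac1{\hat e_\ell(H_\ell,a_\ell)}-\prod_{\ell=t}^u\frac1{e_\ell(H_\ell,a_\ell)}\Big\|=O_p(n^{-\tau/2}).
$$

(ii) The functions $|\widehat Q_t^\pi|$ and $1/\hat e_t$, over all $t$ and $\pi$, have a common bound that is $O_p(1)$.

Sakaguchi (2024) words part (ii) as almost sure finiteness, but uses it as a bound that does not grow with $n$. Remark 4.4 shows that finiteness alone would not suffice.

The Hamming distance between two policy sequences on a finite list of histories is the fraction of the list on which they disagree at some stage. Let $N(\epsilon,\Pi_{s:t})$ be the supremum, over all lists, of the $\epsilon$-covering number in this distance. Put $\kappa(\Pi_{s:t})=\int_0^1\sqrt{\log N(\epsilon^2,\Pi_{s:t})}\,d\epsilon$.

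**Assumption 4.2 (Complexity).** For some $C,D>0$ and $\omega\in(0,1/2)$, we have $N(\epsilon,\Pi_t)\le C\exp(D\epsilon^{-\omega})$ for all $t$ and $\epsilon>0$.

Under these six assumptions, Theorem 4.3 of Sakaguchi (2024) asserts that
$$
R(\hat\pi)=O_p\Big(M\sum_{t=1}^TB_t\,\kappa(\Pi_{t:T})\sqrt{\mathcal V_{t:T}/n}\Big)
+O_p\Big(n^{-\min\{1/2,\tau/2\}}\sum_{t=1}^TB_t\,(T-t+1)\Big). \tag{3}
$$
Here $B_1=1$, $B_t=2^{t-2}/\eta_{1:(t-1)}$ for $t\ge2$, and $\mathcal V_{t:T}=1+2/\eta_{t:T}+3\sum_{s=t}^{T-1}1/\eta_{t:s}$.

Our statement uses two more quantities. Let $\delta_n\le1$ be any sequence such that
$$
\sup_{\pi\in\Pi}\|(\widehat Q_t^\pi-Q_t^\pi)(H_t,a)\|=O_p(\delta_n)
$$
for every fold, $t$ and $a$. This is no restriction, because $\delta_n=1$ always qualifies. For a fold $Z_1,\dots,Z_m$ and independent fair signs $\sigma_i$, the Rademacher complexity of a class $\mathcal F$ is
$$
\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(Z_i)\Big|,
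$$
again with the training sample held fixed.

**Theorem 4.1.** *Let Assumptions 2.1–2.3, 3.1, 4.1 and 4.2 hold. Then*
$$
R(\hat\pi)=O_p\bigg(\Big(n^{-\min\{1/2,\tau/2\}}+\delta_n\sqrt{\frac{\log n}{n}}\Big)\sum_{t=1}^T\frac1{\eta_{1:(t-1)}}\bigg). \tag{4}
$$
*The term containing $\delta_n$ can be deleted, and (3) holds, in each of the following cases:*

*(a) $\tau<1$;*

*(b) $\delta_n=O(1/\sqrt{\log n})$;*

*(c) $\mathfrak R(\{\widehat Q_t^\pi(H_t,a):\pi\in\Pi\})=O_p(n^{-1/2})$ for every fold, $t$ and $a$.*

The proof is in Appendix A.

Case (b) covers any polynomial rate for the Q-functions. It includes the leading example in Sakaguchi (2024), where $\tau=1$ and $\delta_n=n^{-1/4}$. Case (c) allows inconsistent Q-functions. It holds when $\Pi_{2:T}$ is finite. It also holds for linear fits on finitely many fixed bounded regressors with uniformly $O_p(1)$ coefficients, however misspecified.

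In general, the term containing $\delta_n$ cannot be improved.

**Proposition 4.2.** *There is an example with $T=K=2$ that satisfies all six assumptions, with $\hat e_t=e_t$, $\tau=1$ and $\delta_n\to0$, and has the following property. Along a subsequence, $\delta_n\sqrt{\log n}\to\infty$ and*
$$
\mathbb P\Big(R(\hat\pi)\ge\tfrac1{10}\,\delta_n\sqrt{\log n/n}\Big)\ge\tfrac14-o(1),
$$
*however ties are broken. In particular, (3) fails.*

The proof is in Appendix B. The regressions in the example are artificial. They show what the assumptions permit, and do not suggest that common methods behave this way.

**Remark 4.3 (Constants).** We do not evaluate the constant hidden in (4), and nothing in (3) is lost by this. The second term of (3) is never of smaller order than the first. Its own unspecified constant absorbs $M$, entropy integrals and inverse overlap constants (Sakaguchi, 2024, proof of Lemma B.5). In cases (a)–(c), we bound the regret by that second term alone. The abbreviated form $O_p(\kappa(\Pi)n^{-1/2})+O_p(n^{-\min\{1/2,\tau/2\}})$ of the original theorem follows as well.

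**Remark 4.4 (Boundedness).** Take $T=1$, a fair coin $A_1$, $Y_1=-A_1$ and the two constant policies. Let $\hat e_1=e_1$ and $\widehat Q_1(h,a)=na$, which is finite for every $n$. The estimated gain from treatment is $\sum_i(1-2A_{i,1})+O(1)$. The regret therefore equals one with probability tending to $1/2$.

## 5 Existing Analysis

Lemma A.1 below replaces a recursion over all later stages by a recursion over the next stage only. This removes the factor $2^{t-2}$ from $B_t$. Lemmas A.2–A.4 replace the oracle and hybrid scores, the five remainders, the covering bounds for product classes, and the concentration inequality imported from Zhou, Athey and Wager (2023).

The original proofs apply that inequality with $\pi_{(t+1):T}$ fixed and then take a supremum over $\pi_{(t+1):T}$ (Sakaguchi, 2024, Lemmas A.2 and B.5). The exceptional event depends on the policy, so this step needs a further argument. Our Lemma A.4 supplies one, and Proposition 4.2 marks its limit.

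Our proof also covers the estimator that maximizes $\widehat V_1$ jointly over $\Pi$, treated in Theorem 5.1 of Sakaguchi (2024). Its regret is at most $2\sup_\pi|\widehat V_1(\pi)-W(\pi)|$. By (A.2) below, it attains the rates of Theorem 4.1 without Assumption 3.1.

## 6 Conclusion

The regret of doubly robust backward induction can be bounded with a one-step recursion, a bias identity and elementary closure rules. Reusing the sample across stages costs at most $\delta_n\sqrt{\log n/n}$. The cost can be attained, but a logarithmic rate for the Q-functions already makes it harmless.

## Appendix A Proof of Theorem 4.1

Expectations of functions of $Z$ refer to a new observation, with all estimates held fixed. Put
$$
\varepsilon_t=\sup_{\pi\in\Pi}|\widehat V_t(\pi)-V_t(\pi)|.
$$
We first reduce the theorem to a bound on these errors.

**Lemma A.1.** *We have $W=V_1$ on $\Pi$, and $R(\hat\pi)\le2\sum_{t=1}^T\varepsilon_t/\eta_{1:(t-1)}$.*

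*Proof.* The first claim is the g-formula of Robins (1986), which we verify. Let $G_t$ be the total potential outcome over stages $t,\dots,T$ when $\underline A_{t-1}$ is kept and $\pi$ is followed afterwards. It is a sum over treatment paths, and each term depends only on $H_t$ and the variables that Assumption 2.1 lists for that path. Also, $G_t=Y_t+G_{t+1}$ when $\lambda_t^\pi\ne0$. Hence
$$
\mathbb E[G_t\mid H_t]=\mathbb E[\lambda_t^\pi G_t\mid H_t]
=\mathbb E\big[\lambda_t^\pi\big(Y_t+\mathbb E[G_{t+1}\mid H_{t+1}]\big)\mid H_t\big].
$$
This is recursion (1), so $W(\pi)=\mathbb E[G_1]=V_1(\pi)$.

Backward induction with (1) and Assumption 3.1 gives, for every $\pi\in\Pi$ and $t\ge2$,
$$
v_t^\pi\le Q_t^{\pi^*}(H_t,\pi_t(H_t))\le v_t^{\pi^*}\quad\text{a.s.} \tag{A.1}
$$
The first inequality also holds for $t=1$, so $W(\pi)\le W(\pi_1,\pi_{2:T}^*)$. It therefore suffices to compare $\hat\pi$ with $\pi^*=(\pi_1^*,\pi_{2:T}^*)$ for an arbitrary $\pi_1^*\in\Pi_1$.

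Let $r_t=V_t(\pi^*)-V_t(\hat\pi)$, so that $r_{T+1}=0$. By (1),
$$
r_t=\mathbb E\big[\lambda_t^{\pi^*}(v_{t+1}^{\pi^*}-v_{t+1}^{\hat\pi})\big]
+\big\{V_t(\pi_t^*,\hat\pi_{(t+1):T})-V_t(\hat\pi)\big\}
\le\frac{r_{t+1}}{\eta_t}+2\varepsilon_t.
$$
For the first term we used (A.1) and $\lambda_t^{\pi^*}\le1/\eta_t$. For the second we used that $\hat\pi_t$ maximizes $\widehat V_t(\cdot,\hat\pi_{(t+1):T})$. Iterating proves the lemma. ∎

We now fix a fold and its training sample. The next lemma bounds the bias of the score.

**Lemma A.2.** *For every $t$, $\ \sup_{\pi\in\Pi}|\mathbb E[\widehat\Gamma_t^\pi]-V_t(\pi)|=O_p(n^{-\tau/2})$.*

*Proof.* Drop the superscript $\pi$. Put $w_s=\prod_{\ell=t}^s\lambda_\ell$ and $\hat w_s=\prod_{\ell=t}^s\hat\lambda_\ell$. Equation (2) can be rearranged as
$$
\widehat\Gamma_s-v_s=(1-\hat\lambda_s)(\hat v_s-v_s)+\hat\lambda_s(Y_s+v_{s+1}-v_s)+\hat\lambda_s(\widehat\Gamma_{s+1}-v_{s+1}).
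$$
The middle term has mean zero given $(H_s,A_s)$, by the definition of $Q_s$. Multiply by $\hat w_{s-1}$, sum over $s\ge t$ and take expectations. The terms in $\widehat\Gamma-v$ telescope, leaving
$$
\begin{aligned}
\mathbb E[\widehat\Gamma_t]-V_t
&=\sum_{s=t}^T\mathbb E\big[(\hat w_{s-1}-\hat w_s)(\hat v_s-v_s)\big]\\
&=\sum_{s=t}^T\mathbb E\big[\{(\hat w_{s-1}-w_{s-1})-(\hat w_s-w_s)\}(\hat v_s-v_s)\big].
\end{aligned}
$$
The second line holds because $\mathbb E[w_{s-1}-w_s\mid H_s]=0$.

Split each expectation according to the finitely many values $(a_t,\dots,a_s)$ of $(\pi_t(H_t),\dots,\pi_s(H_s))$. By the Cauchy–Schwarz inequality, each piece is bounded in absolute value by the sum of the two products in Assumption 4.1(i). These do not depend on $\pi$. ∎

For the sampling error we use four textbook facts, in which $C$ is a universal constant.

- **Symmetrization.** $\mathbb E\sup_{f\in\mathcal F}|m^{-1}\sum_if(Z_i)-\mathbb Ef|\le2\mathfrak R(\mathcal F)$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).
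- **Contraction.** If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $\mathfrak R(\varphi\circ\mathcal F)\le2L\,\mathfrak R(\mathcal F)$ (Ledoux and Talagrand, 1991, Theorem 4.12).
- **VC classes.** A class of indicators with VC dimension $d$ has at most $(n+1)^d$ restrictions to any $n$ points, and has $\mathfrak R\le C\sqrt{(d+1)/m}$. These are Sauer's lemma and Dudley's bound (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6).
- **Finite classes.** If all $f\in\mathcal F$ satisfy $|f|\le b$ and $\|f\|\le\delta$, and $L=\log(1+|\mathcal F|)$, then $\mathfrak R(\mathcal F)\le C(\delta\sqrt{L/m}+bL/m)$ (van der Vaart, 1998, Lemma 19.33, applied to the functions $\sigma f(Z)$).

Given $\rho_n\ge n^{-1/2}$, call a class *$\rho_n$-small* if its members have a common bound that is $O_p(1)$ and its Rademacher complexity is $O_p(\rho_n)$. The class may depend on the training sample. A single function with an $O_p(1)$ bound is $n^{-1/2}$-small, and subclasses of small classes are small.

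**Lemma A.3.** *(i) If $\mathcal F$ and $\mathcal G$ are $\rho_n$-small, then so are $\{f\pm g\}$, $\{fg\}$ and $\{\mathbb E[f\mid H_t]\}$, where $f\in\mathcal F$ and $g\in\mathcal G$.*

*(ii) Each class $\{\mathbf 1\{\pi_t(H_t)=a\}:\pi_t\in\Pi_t\}$ has finite VC dimension, and hence is $n^{-1/2}$-small.*

*Proof.* (i) For sums and differences, use the triangle inequality. For products, write $4fg=(f+g)^2-(f-g)^2$ and use contraction, since squaring is Lipschitz on bounded intervals. For conditional expectations, condition on all the signs and all the stage-$t$ histories in the fold. Jensen's inequality then gives $\mathfrak R(\{\mathbb E[f\mid H_t]\})\le\mathfrak R(\mathcal F)$.

(ii) If the class shatters $d$ histories, then $N(1/4,\Pi_t)$ Hamming balls of radius $d/4$ cover $\{0,1\}^d$. By Hoeffding's inequality, each ball contains at most a fraction $e^{-d/8}$ of the cube. Thus $d\le8\log N(1/4,\Pi_t)<\infty$. ∎

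**Lemma A.4.** *The class $\{\widehat\Gamma_t^\pi:\pi\in\Pi\}$ is $\rho_n$-small with $\rho_n=n^{-1/2}+\delta_n\sqrt{\log n/n}$. In case (c), one may take $\rho_n=n^{-1/2}$.*

*Proof.* We apply Lemma A.3 to the weights, the true values, the fitted values and the scores, in that order. By overlap,
$$
\lambda_t^\pi=\sum_a\mathbf 1\{\pi_t(H_t)=a\}\,\frac{\mathbf 1\{A_t=a\}}{\max\{e_t(H_t,a),\eta_t\}}.
$$
The same formula with denominator $\hat e_t(H_t,a)$ gives $\hat\lambda_t^\pi$. Hence $\{\lambda_t^\pi\}$ and $\{\hat\lambda_t^\pi\}$ are $n^{-1/2}$-small. Recursion (1) consists of a sum, a product and a conditional expectation. By backward induction, $\{v_t^\pi\}$ is $n^{-1/2}$-small too.

Next, group together the DTRs that take the same actions at all training histories. By Sauer's lemma, there are at most $(n+1)^{d}$ groups, where $d$ is the sum of the VC dimensions in Lemma A.3(ii). Using only the training sample, choose a representative of each group, and let $\bar\pi$ represent the group of $\pi$.

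By backward induction, $\pi$ and $\bar\pi$ give FQE the same pseudo-outcomes at every stage. Thus $\widehat Q_t^\pi=\widehat Q_t^{\bar\pi}$, and
$$
\hat v_t^\pi=v_t^{(\pi_{1:t},\,\bar\pi_{(t+1):T})}
+\sum_a\mathbf 1\{\pi_t(H_t)=a\}\,(\widehat Q_t^{\bar\pi}-Q_t^{\bar\pi})(H_t,a).
$$
The first term lies in the class of true values, because $\Pi$ is a product. For each $a$, the errors $(\widehat Q_t^{\bar\pi}-Q_t^{\bar\pi})(H_t,a)$ form a class of at most $(n+1)^d$ functions, with bound $O_p(1)$ and norms uniformly $O_p(\delta_n)$. Its complexity is therefore $O_p(\delta_n\sqrt{\log n/n}+\log n/n)$. It follows that $\{\hat v_t^\pi\}$ is $\rho_n$-small. In case (c), use instead $\hat v_t^\pi=\sum_a\mathbf 1\{\pi_t(H_t)=a\}\widehat Q_t^\pi(H_t,a)$, which gives $\rho_n=n^{-1/2}$.

Finally, recursion (2) involves only sums and products, so $\{\widehat\Gamma_t^\pi\}$ is $\rho_n$-small. ∎

*Proof of Theorem 4.1.* By Lemma A.4, symmetrization and Markov's inequality given the training sample, the fold average of $\widehat\Gamma_t^\pi$ is within $O_p(\rho_n)$ of $\mathbb E[\widehat\Gamma_t^\pi]$, uniformly in $\pi$. Adding the bias from Lemma A.2 and averaging over the $K$ folds gives
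$$
\varepsilon_t=O_p(\rho_n+n^{-\tau/2}). \tag{A.2}
$$
Lemma A.1 now yields (4).

In cases (a) and (b), $\delta_n\sqrt{\log n/n}=O(n^{-\min\{1/2,\tau/2\}})$. In case (c), this term is absent from $\rho_n$. Since $1/\eta_{1:(t-1)}\le B_t(T-t+1)$, the bound (3) follows in all three cases. ∎

## Appendix B Proof of Proposition 4.2

In the example, the second-stage policy records about $\log n$ bits of information on one fold. The first-stage regression reads these bits from its pseudo-outcomes and uses them to overfit that fold.

**The distribution.** Let $S_1=(X,U)$, and let $S_2$ be constant. The variables $X,U,A_1,A_2$ are independent. The treatments are fair coins in $\{0,1\}$, $U$ is uniform on $(0,1]$, and $\mathbb P(X=x)=p_x=1/\{x(x+1)\}$ for $x=1,2,\dots$. For $j\ge1$, put
$$
L_j=j^4,\qquad m_j=8^{L_j},\qquad c_j=\tfrac18\sqrt{p_jL_j/m_j},\qquad\mu_j=c_j/p_j\le1.
$$
Let $Y_1(a_1)=-a_1\mu_X$, and let all second-stage outcomes be zero. Both policy classes consist of the rules $\phi_x=\mathbf 1\{X=x\}$ for $x\ge0$, where $\phi_0$ treats nobody.

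Then $Q_2=0$, $Q_1(H_1,a)=-a\mu_X$ and $R(\phi_j,\pi_2)=c_j$. Assumptions 2.1–2.3 and 3.1 are immediate. On any list of histories, at most $1/\epsilon$ rules are farther than $\epsilon$ from $\phi_0$. Hence $N(\epsilon,\Pi_t)\le1+1/\epsilon$, which gives Assumption 4.2.

**The estimates.** Set $\hat e_t=1/2$. Both regressions return the true Q-function unless the training size is some $m=m_j$. In that case, write $L=L_j$ and list $\{-1,1\}^L$ as $b^1,\dots,b^{2^L}$. From the training sample, compute
$$
D_\ell=\sum_i(1-2A_{i,1})\mathbf 1\{X_i=j,\ \lceil LU_i\rceil=\ell\},\qquad\ell=1,\dots,L.
$$
The *code* of the sample is the first index $J$ with $\sum_\ell b_\ell^JD_\ell=\sum_\ell|D_\ell|$. The second-stage regression returns
$$
\widehat Q_2(H_2,a)=
\begin{cases}
a/(mX)&\text{if the value }U\text{ occurs in the training sample},\\
a\,\mathbf 1\{X=J\}/m&\text{otherwise}.
\end{cases}
$$
The first-stage regression looks at its largest pseudo-outcome. If this equals $1/(mx)$ for some $x\in\{1,\dots,2^L\}$, it returns
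$$
\widehat Q_1(H_1,a)=-a\mu_X+a\,\mathbf 1\{X=j\}\,b^x_{\lceil LU\rceil}.
$$
Otherwise it returns $Q_1$.

All fits are bounded by $2$ and the propensity scores are exact, so Assumption 4.1 holds for every $\tau$. The errors have norm at most $\sqrt{p_j}$. From now on, take $n=2m_j$ and $\delta_n=\sqrt{p_j}$, and let $j\to\infty$. Write $J_k$ and $D_\ell^{(k)}$ for the quantities computed from fold $k$.

**The second stage.** Let $\mathcal E$ be the event that, for every $1\le x\le2^L$, each fold contains at least $2^{L-3}$ observations with $(X,A_1)=(x,0)$. Each count is binomial with mean at least $2^{L-2}$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2^{L+1}\exp(-2^{L-5})\to0$.

The $U_i$ are almost surely distinct, so (2) gives
$$
nm\,\widehat V_2(\phi_x)=\mathbf 1\{x=J_1\}\zeta_1+\mathbf 1\{x=J_2\}\zeta_2,\qquad
\zeta_k=\sum_{i\notin\text{fold }k}(1-2A_{i,2})\mathbf 1\{X_i=J_k\}.
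$$
Given all the $(X_i,U_i,A_{i,1})$, the variables $\zeta_1$ and $\zeta_2$ are independent sums of fair signs. On $\mathcal E$, the first has at least $2^{L-3}$ terms, so it is positive with conditional probability $1/2-o(1)$.

Suppose that $\zeta_1>0$. Then $\phi_{J_1}$ is the unique maximizer if $J_1\ne J_2$ and $\zeta_2\le0$, or if $J_1=J_2$ and $\zeta_2\ge0$. Either condition on $\zeta_2$ has conditional probability at least $1/2$. Therefore
$$
\mathbb P\big(\mathcal E\cap\{\hat\pi_2=\phi_{J_1}\}\big)\ge\tfrac14-o(1). \tag{B.1}
$$

**The first stage.** On the event in (B.1), the pseudo-outcomes are $-A_{i,1}\mu_{X_i}+\mathbf 1\{X_i=J_1\}/(mJ_1)$. Their maximum in each fold is $1/(mJ_1)$, so both regressions use $b^{J_1}$. Since $|\widehat\Gamma_2|\le1/m$, the score of $(\phi_x,\hat\pi_2)$ is within $2/m$ of
$$
\mathbf 1\{X=x\}\Big(-\mu_X+(1-2A_1)\mathbf 1\{X=j\}\,b^{J_1}_{\lceil LU\rceil}\Big).
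$$
The estimated value is thus at most $2/m$ for $x\ne j$. For $x=j$, it is at least $\xi+\xi'-2/m$, where
$$
\xi=\frac1n\sum_\ell|D_\ell^{(1)}|-\frac{\mu_j}n\sum_{i=1}^n\mathbf 1\{X_i=j\},\qquad
\xi'=\frac1n\sum_\ell b_\ell^{J_1}D_\ell^{(2)}.
$$

We bound $\xi$ and $\xi'$ without conditioning on that event. Given fold 1, $\xi'$ has mean zero and variance at most $1/n$. Changing one observation changes $\xi$ by at most $3/n$, so $\operatorname{Var}(\xi)=O(1/n)$ by the Efron–Stein inequality.

Put $\nu=mp_j/L\ge1$. Each $D_\ell^{(1)}$ has second moment $\nu$ and fourth moment at most $\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|D_\ell^{(1)}|\ge\sqrt\nu/2$, and so
$$
\mathbb E[\xi]\ge\frac{L\sqrt\nu}{2n}-c_j=c_j.
$$
Because $\sqrt n\,c_j\ge j/8\to\infty$, Chebyshev's inequality shows that $\xi+\xi'>4/m$ with probability tending to one.

Together with (B.1), this gives $\hat\pi_1=\phi_j$, and hence $R(\hat\pi)=c_j$, with probability at least $1/4-o(1)$. Finally, $L\le\log n\le3L$. Therefore $c_j\ge\frac1{10}\delta_n\sqrt{\log n/n}$ and $\delta_n\sqrt{\log n}\to\infty$. ∎

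## References

Athey, S. and S. Wager (2021): "Policy Learning with Observational Data," *Econometrica*, 89, 133–161.

Bagnell, J. A., S. Kakade, A. Y. Ng and J. Schneider (2003): "Policy Search by Dynamic Programming," *Advances in Neural Information Processing Systems*, 16.

Bartlett, P. L. and S. Mendelson (2002): "Rademacher and Gaussian Complexities: Risk Bounds and Structural Results," *Journal of Machine Learning Research*, 3, 463–482.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

Jiang, N. and L. Li (2016): "Doubly Robust Off-Policy Value Evaluation for Reinforcement Learning," *International Conference on Machine Learning*.

Kakade, S. and J. Langford (2002): "Approximately Optimal Approximate Reinforcement Learning," *International Conference on Machine Learning*.

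Kallus, N. and M. Uehara (2020): "Double Reinforcement Learning for Efficient Off-Policy Evaluation in Markov Decision Processes," *Journal of Machine Learning Research*, 21(167).

Kallus, N. and A. Zhou (2021): "Stateful Offline Contextual Policy Evaluation and Learning," arXiv:2110.10081.

Krishnamurthy, A., G. Li and A. Sekhari (2025): "The Role of Environment Access in Agnostic Reinforcement Learning," arXiv:2504.05405.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Springer.

Nie, X., E. Brunskill and S. Wager (2021): "Learning When-to-Treat Policies," *Journal of the American Statistical Association*, 116, 392–409.

Nolan, D. and D. Pollard (1987): "U-Processes: Rates of Convergence," *Annals of Statistics*, 15, 780–799.

Robins, J. (1986): "A New Approach to Causal Inference in Mortality Studies with a Sustained Exposure Period," *Mathematical Modelling*, 7, 1393–1512.

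Sakaguchi, S. (2021): "Estimation of Optimal Dynamic Treatment Assignment Rules under Policy Constraints," arXiv:2106.05031.

Sakaguchi, S. (2024): "Policy Learning for Optimal Dynamic Treatment Regimes with Observational Data," arXiv:2404.00221. Numbering refers to the version dated December 1, 2026.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

Zhou, Z., S. Athey and S. Wager (2023): "Offline Multi-Action Policy Learning: Generalization and Optimization," *Operations Research*, 71, 148–183.
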